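# THE LIMITS OF STEP-SIZE ACCELERATION FOR THE PROJECTED LANDWEBER AND CQ ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without constraints, suitable step sizes give the Landweber iteration an objective error of order $N^{-2}$ after $N$ steps. We prove that this fails under a convex constraint. For positive step sizes fixed in advance, the best worst-case error over constrained least-squares problems, inconsistent ones included, is $N^{-p+o(1)}$ with $p=\log_2(1+\sqrt2)$. For positive step sizes computed deterministically from the operator, the data and the earlier iterates, with no other access to the constraint set, the error is at least $cN^{-1.93}$ on some consistent problem. Both lower bounds use polyhedra whose dimension grows with $N$. We apply the results to Chebyshev step sizes, the gradient method and the split feasibility problem.

*2020 Mathematics Subject Classification.* 90C25, 90C60, 47J25.

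*Key words and phrases.* Projected Landweber iteration, CQ algorithm, adaptive step size, silver step size, lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space, and let $A$ be a linear operator with $\|A\|\le1$. The constrained least-squares problem is

$$\min_{x\in C}f(x),\qquad f(x)=\tfrac12\|Ax-b\|^2. \tag{1.1}$$

We assume that a minimizer $x^*$ exists, and call the problem *consistent* if $Ax^*=b$. The projected Landweber iteration [7] starts at $x_0\in C$ and sets

$$x_n=P_C[x_{n-1}-\lambda_nA^*(Ax_{n-1}-b)],\qquad \lambda_n>0. \tag{1.2}$$

It is the case $Q=\{b\}$ of Byrne's CQ algorithm [5]. By its *error* we mean $(f(x_N)-f(x^*))/\|x_0-x^*\|^2$.

Wang and Xu [13] proved strong convergence of anchored versions of these algorithms, with variable step sizes in a compact subinterval of $(0,2)$. This leads to the question of how much can be gained by varying $\lambda_n$ freely. Unit steps give the error $O(N^{-1})$, and momentum gives $O(N^{-2})$ [3]. If $C$ is the whole space, momentum is unnecessary, since Chebyshev step sizes also give $O(N^{-2})$ (Young [15]).

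Two approaches have been taken under constraints. Bok and Altschuler [4] showed that the silver step sizes of Altschuler and Parrilo [1] give $O(N^{-p})$, where

$$p=\log_2(1+\sqrt2)=1.2715\ldots.$$

Their proof does not use that $f$ is quadratic, so it leaves every exponent between $p$ and $2$ possible for (1.2). Other authors compute $\lambda_n$ from the iterates, as in the projected Barzilai–Borwein method [2, 6] and the self-adaptive CQ algorithm [10].

We establish limits for both approaches.

- Every deterministic rule that computes $\lambda_n>0$ from $N,A,b,x_0,\dots,x_{n-1}$ has error at least $cN^{-1.93}$ on some consistent problem (Theorem 3.2). Line searches with trial projections are not covered.
- For positive step sizes fixed in advance, the optimal exponent over all problems (1.1) is exactly $p$ (Theorem 3.5). This lower bound uses inconsistent problems.

The closest earlier results concern unconstrained gradient descent with prescribed steps on general smooth convex functions. Ma and Chen [11] excluded the rate $N^{-2}$, Jung, Cho and Yun [9] improved their bound, and Ye and Liu [14] reached the silver exponent. See [12] for related anytime bounds. From [9, 11, 14] we borrow three ideas: passing an overshoot to a new coordinate at selected long steps, bending the trajectory to make this nearly lossless, and comparing the resulting product with the silver recursion (see also [8]). These three preprints are cited from memory, and no proof below depends on them.

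Their hard functions cannot be quadratic, by Young's result. Here the objective is quadratic and all nonlinearity must come from the projection, which acts implicitly and does not itself overshoot. Our main task is to make the quadratic term drive the overshoots, and in Theorem 3.2 to do so without knowing the future step sizes.

Section 2 collects auxiliary results. The lower bounds are proved in Section 3 and applied in Section 4.

## 2. Preliminaries and notation

A *schedule* is a sequence $\lambda=(\lambda_1,\dots,\lambda_N)$ of positive numbers. We use the following terms.

- The *mass* of a set of steps is the sum of their sizes. The mass strictly between the indices $j$ and $l$ is $S(j,l)$.
- A *selection* $j_1<\dots<j_r$ divides the other steps into $r+1$ *blocks*, possibly empty, with masses $S_0,\dots,S_r$.
- $E(\lambda)$ is the supremum of the error over all Euclidean spaces, polyhedra $C$, diagonal $A$ with $\|A\|\le1$, data $b$, minimizers $x^*$ and points $x_0\in C\setminus\{x^*\}$.

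**Lemma 2.1** ([4]). *There are an absolute constant $c_0$ and, for every $N$, a schedule with the following property. If $f$ is convex with $1$-Lipschitz gradient and attains its minimum on $C$, then $x_n=P_C(x_{n-1}-\lambda_n\nabla f(x_{n-1}))$ has error at most $c_0N^{-p}$.*

This is proved in [4] for $N=2^k-1$ in Euclidean spaces. For other $N$, append unit steps, which do not increase $f$. In a Hilbert space, restrict the problem to the span of $x^*,x_0,\dots,x_N$.

**Lemma 2.2.** *Let $\phi\ge0$ be a maximum of finitely many affine functions, with $\phi(0)=0$. Let $f_0(X)=\frac12\|A_0X\|^2$, with $A_0$ diagonal and $\|A_0\|\le1$. If $\|X_0\|=1$ and*

$$X_n=X_{n-1}-\lambda_n(\nabla f_0(X_{n-1})+s_n),\qquad s_n\in\partial\phi(X_n), \tag{2.1}$$

*then $E(\lambda)\ge\phi(X_N)$.*

*Proof.* For $\zeta>0$ take $C=\{(X,z):z\ge\zeta\phi(X)\}$ and $f=f_0(X)+\frac12(z+1/\zeta)^2$. The origin is a minimizer. Start (1.2) at $(X_0,\zeta\phi(X_0))$.

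A gradient step of size $h$ from $(X,z)$ gives $(\tilde X,\tilde z)$ with $\tilde z=(1-h)z-h/\zeta$. If $\tilde z<0$, its projection is $(X',\zeta\phi(X'))$, where $X'$ minimizes

$$\tfrac12\|X'-\tilde X\|^2-\zeta\tilde z\,\phi(X')+\tfrac12\zeta^2\phi(X')^2.$$

As $\zeta\to0$, induction on $n$ shows that $-\zeta\tilde z\to\lambda_n$ and that the first components converge to the proximal iterates (2.1). On the boundary of $C$ we have $f-f(0,0)\ge\phi$, and the claim follows. □

Put $\Phi(t)=\max\{1-t,t/2\}$. For $q>1$, the substitution $t=x^{-q}$ and an integration by parts give

$$\int_0^\infty\log\Phi(x^{-q})\,dx=\int_0^\infty\frac{\Phi'(t)}{\Phi(t)}\,t^{-1/q}dt=q\Big(\frac32\Big)^{1/q}\Big(1-\sum_{j\ge1}\frac{(2/3)^j}{qj-1}\Big). \tag{2.2}$$

The series decreases in $q$. Let $\tau$ be the value of $q$ at which it equals $1$. Summing eight terms and bounding the rest geometrically gives $1.92<\tau<1.93$.

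**Lemma 2.3.** *Let $M\ge1$, $n\ge1$, and $\beta_j=\max\{j,1\}^{-\tau}/(2M)$ for $0\le j\le n$. Then, for every $h>0$,*

$$\prod_{j=0}^n(1-\beta_j)\Phi(h\beta_j)\ge e^{-8}.$$

*Proof.* Let $g(x)=\log\Phi(hx^{-\tau}/(2M))$. This function decreases from $+\infty$ to $-\log3$ and then increases to $0$. Its integral over $(0,\infty)$ vanishes by (2.2), so $\int_0^{n+1}g\ge0$.

Since $\Phi(st)\le3s\Phi(t)$ for $s\ge1$, we have $\int_0^1g\le g(1)+\log3+\tau$. Since the total increase of $g$ is $\log 3$, we have $\int_1^{n+1}g\le\sum_{j=1}^ng(j)+\log3$. Hence $\sum_j\log\Phi(h\beta_j)\ge-4.2$. Finally, $\sum_j\log(1-\beta_j)\ge-2\sum_j\beta_j\ge-3.1$. □

**Lemma 2.4.** *Let $a_0,h_1,a_1,\dots,h_n,a_n$ be a word of positive numbers. One can select letters $h_{j_1},\dots,h_{j_r}$, with $r\ge0$, so that the sums $S_0,\dots,S_r$ of the remaining consecutive pieces satisfy*

$$\frac{S_0\cdots S_r}{h_{j_1}\cdots h_{j_r}}\le\Big(\sum_ia_i^{1/p}\Big)^p.$$

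*Proof.* We first show that, for $\alpha,\beta>0$,

$$(\alpha+\beta)^p-\alpha^p-\beta^p\ge\frac{\alpha^p\beta^p}{(\alpha+\beta)^p}. \tag{2.3}$$

For $\beta=1-\alpha$ and $\alpha\le\frac12$, this says $(1+\alpha^p)(1+\beta^p)\le2$, with equality at $\alpha=0$ and $\alpha=\frac12$. The derivative of the product has the sign of $\beta^{1-p}+\beta-\alpha^{1-p}-\alpha$. That expression is concave on $(0,\frac12]$ and vanishes at $\frac12$, so it stays nonnegative once it becomes so. The product is therefore largest at an endpoint, which proves (2.3).

Now use induction on $n$, the case $n=0$ being trivial. If a subword $a_i,h_{i+1},\dots,a_j$ with $j>i$ has sum at most $(\sum_{l=i}^ja_l^{1/p})^p$, replace it by its sum and apply the induction hypothesis.

Otherwise select every $h_j$. Order these letters by size, breaking ties arbitrarily. Split the word at its largest $h_j$, and continue in the same way in both parts. At each split put $\tilde h_j=(\alpha+\beta)^p-\alpha^p-\beta^p$, where $\alpha,\beta$ are the sums of the $a_l^{1/p}$ in the two parts. Multiplying the inequalities (2.3) gives

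$$\prod_i a_i\Big/\prod_j\tilde h_j\le\Big(\sum_ia_i^{1/p}\Big)^p.$$

On a subword arising in the splitting, $\sum\tilde h_j=(\sum a_l^{1/p})^p-\sum a_l\le\sum h_j$. For every $k$, the $k$ smallest $h_j$ are exactly the $h$-letters of a disjoint family of such subwords. Summation by parts in increasing order of $h_j$ now gives

$$\sum_j\log(\tilde h_j/h_j)\le\sum_j(\tilde h_j-h_j)/h_j\le0.\qquad\square$$

## 3. Step sizes and their rates of convergence

Our first construction builds $C$ while the iteration runs. Use coordinates $(u,v)=(u_0,\dots,u_{N+1},v_0,\dots,v_N)$, and take $A(u,v)=(0,v)$ and $b=0$. Given $0<\mu_i\le\frac12$, define $\kappa_i>0$ by $\mu_i=2\kappa_i^2/(1+2\kappa_i^2)$. Then $\mu_i/2\le\kappa_i^2\le\frac12$. Set

$$d_i=u_i-u_{i+1}-c_i,\qquad W_i=\{(u,v):v_i\ge\kappa_id_i\}.$$

Begin with $c_0=0$ and $C=W_0$. Let $x_0$ have $u_0=1$, $v_0=\kappa_0$ and all other coordinates zero, so that $\|x_0\|^2\le\frac32$.

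When $C=W_0\cap\dots\cap W_i$, call $d=d_i$ the *depth*. After the next step size $h$ is announced, and before the step is taken, we either *keep* $C$ or *extend* it. Extending means intersecting with $W_{i+1}$, where $c_{i+1}$ is the present value of $u_{i+1}$.

**Lemma 3.1.** *Assume that $h\mu_i<1$ whenever $C$ is kept. Then the points produced are the iterates (1.2) for the final set $C$, and $0\in C$. At all times $d>0$ and $v_i=\kappa_id$, so $f\ge\mu_id^2/4$. The depth $d'$ after a step satisfies*

$$d'\ge(1-h\mu_i)d\quad\text{if $C$ is kept},\qquad d'\ge\tfrac12(1-\mu_{i+1})h\mu_id\quad\text{if $C$ is extended}.$$

*Proof.* The projection has multipliers $m_j\ge0$, equal to zero for absent constraints, with

$$v_j'=(1-h)v_j+m_j,\qquad u_j'=u_j-\kappa_jm_j+\kappa_{j-1}m_{j-1}.$$

Until $W_{i+1}$ is added, $u_{i+1}$ is nondecreasing and $u_{i+2}=v_{i+1}=0$. So $W_{i+1}$ contains the origin and all earlier iterates, and adding it changes no earlier projection.

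Suppose that $W_j$ is present, and that $v_j=\kappa_jd_j\ge0$ before a step. Put $\pi_j=\kappa_{j-1}m_{j-1}+\kappa_{j+1}m_{j+1}\ge0$. Then $d_j'=d_j+\pi_j-2\kappa_jm_j$, and the constraint $v_j'\ge\kappa_jd_j'$ reads

$$2\kappa_jm_j\ge\mu_j(hd_j+\pi_j).$$

If the right side is positive, then $m_j>0$. The constraint is then an equality, and

$$d_j'=(1-h\mu_j)d_j+(1-\mu_j)\pi_j.$$

If $C$ is kept, apply this with $j=i$. If it is extended, the case $j=i$ gives $\pi_{i+1}=\kappa_im_i\ge h\mu_id/2$, and we apply it again with $j=i+1$ and $d_{i+1}=0$. □

An *adaptive rule* is any deterministic choice of $\lambda_n>0$ as a function of $N,A,b,x_0,\dots,x_{n-1}$.

**Theorem 3.2.** *For each $N\ge1$ there are a Euclidean space of dimension $(N+1)(2N+3)$, an orthogonal projection $A$ and a point $x_0\neq0$ with the following property. For every adaptive rule there is a polyhedron $C$ containing $0$ and $x_0$ such that the iteration (1.2) with $b=0$ satisfies*

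$$f(x_N)\ge\frac{e^{-16}}{12}\,N^{-\tau}\|x_0\|^2.$$

*Proof.* Take the $\beta_j$ of Lemma 2.3 with $M=1$ and $n=N$. Form the product of $N+1$ copies of the construction, with all $\mu_i$ equal to $\beta_j$ in copy $j$. When the rule announces $h$, extend copy $j$ if and only if $h\beta_j\ge\frac23$. Extensions preserve the earlier iterates, so the rule makes the same choices on the final polyhedron.

By Lemma 3.1, each step multiplies the depth of copy $j$ by at least $(1-\beta_j)\Phi(h\beta_j)$. By Lemma 2.3, the product of the final depths is at least $e^{-8N}$. The sum of their squares is therefore at least $(N+1)e^{-16}$. Since $\beta_j\ge N^{-\tau}/2$ and $\|x_0\|^2\le\frac32(N+1)$, the bound follows. □

For schedules fixed in advance, the same construction gives two further estimates.

**Lemma 3.3.** (a) *If deleting $n\ge1$ steps leaves mass at most $M$, where $M\ge1$, then $E(\lambda)\ge e^{-16}/(48Mn^2)$.*

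(b) *For every selection, $E(\lambda)\ge V^2/48$, where*

$$V=\prod_{i=1}^r\frac{\lambda_{j_i}}{16}\Big/\prod_{i=0}^r(1+S_i).$$

*Proof.* (a) By Lemma 2.3, for some $j$ the product of $(1-\beta_j)\Phi(h\beta_j)$ over the deleted steps is at least $e^{-8}$. Use one copy with all $\mu_i=\beta_j$, extending as above. The other steps multiply the depth by at least $\prod(1-h\beta_j)\ge\frac12$. Now use $\beta_j\ge1/(2Mn^2)$.

(b) Extend exactly at the selected steps, with $\mu_i=1/(2+2S_i)$. Each block multiplies the depth by at least $\frac12$, and step $j_i$ multiplies it by at least $\lambda_{j_i}/(8+8S_{i-1})$. Lemma 3.1 gives $E(\lambda)\ge(1+S_r)V^2/48$. □

To reach the exponent $p$, the constant $16$ must be replaced by one close to $1$. The next lemma does this for sufficiently regular selections. From now on

$$\Lambda=\exp\sqrt{\log N}.$$

For large $N$, this exceeds every fixed power of $\log N$, and each of its fixed powers is $N^{o(1)}$.

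**Lemma 3.4.** *Fix $\varepsilon>0$ and an integer $m\ge20$, and let $N$ be large. Suppose that the schedule has mass at most $N^5$, that $H\ge N^\varepsilon$, and that a selection with $r\ge1$ satisfies:*

(i) *$H/\Lambda\le\lambda_{j_i}\le\Lambda H$ for all $i$;*

(ii) *every block has mass at least $H/\Lambda^2$;*

(iii) *$\lambda_l\le\Lambda(1+S(l,j_i))$ whenever $l\ne j_i$ and $S(l,j_i)\le\sqrt H$.*

*Then*

$$E(\lambda)\ge\frac1{80N^{15}}\left(\Big(1-\frac7m\Big)^r\frac{\lambda_{j_1}\cdots\lambda_{j_r}}{S_1\cdots S_{r-1}}\right)^2.$$

*Proof.* We construct a sequence (2.1). In each block it moves at almost constant speed along one coordinate, turns towards the next, and displaces a coordinate on which $f_0$ depends. This displacement drives the overshoot at the selected step. Put

$$\eta=1/m,\qquad \Gamma=\Lambda^4,\qquad \delta=\Lambda^{-4},\qquad K=\Lambda^{3m+10}.$$

STEP 1. Dividing the blocks.

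Append $4N^5$ unit steps to the last block, followed by one more selected step of size $H$. Then $4N^5\le S_r\le5N^5$, and each block is followed by a selected step.

Let $1\le s\le\sqrt H$. By (ii) and (iii), the shortest initial or final segment of a block with mass at least $s$ has mass at most $3\Lambda s$. Using final segments with $s=\Lambda^{11},\Lambda^{14},\dots,\Lambda^{3m+8}$, divide each block into consecutive *phases* $0,\dots,m$ such that:

- phase $m$ has mass $T\ge\Lambda^{11}$;
- each of the phases $1,\dots,m-1$ has at least $\Lambda$ times the total mass of the later phases;
- phases $1,\dots,m$ have total mass at most $K$.

The *opening* of a block is its shortest initial segment of mass at least $\Lambda$. It lies in phase $0$. For $1\le i\le r$, let $1/\mu_i$ be the larger of $1$ and the longest step in the opening of block $i$. Put $\mu_{r+1}=1$. Then $1\le1/\mu_i\le3\Lambda^2$.

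STEP 2. A convex function for one block.

Fix a block, with steps $h_1,\dots,h_n$ and mass $S$. Let $h=h_{n+1}$ be the selected step after it, let $\mu$ be the parameter with the next block index, and put $Y=\Gamma/\mu\le3\Lambda^6$. With $\vartheta=(\pi/2-\delta)/m$, set

$$e_l=(1-2\eta^2)^l(\cos l\vartheta,-\sin l\vartheta),\qquad 0\le l\le m.$$

These vectors have length between $1-2\eta\ge0.9$ and $1$. For a step $j$ in phase $m$, let $\rho_jT$ be the mass of the earlier steps of that phase. Define:

| step $j$ | $g_j\in\mathbb R^2$ | $w_j$ | $z_j$ |
|---|---|---|---|
| in phase $l<m$ | $e_l$ | $0$ | $0$ |
| in phase $m$ | $(1-\eta\rho_j)e_m$ | $\Gamma\rho_j+Y/T$ | $-Y/T$ |
| $j=n+1$ | $(1-3\eta)e_m$ | $\Gamma-\eta$ | $\eta$ |

In coordinates $(a,a',y)$ put

$$Z_0=((1+\eta)S,0,0),\qquad Z_j=Z_{j-1}+h_j(-g_j,z_j),\qquad s_j=(g_j,w_j).$$

These points satisfy the equation in (2.1) for $f_0=\mu y^2/2$.

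Let $\ell_j$ be the affine functions with gradients $s_j$ determined by $\ell_j(Z_j)=\ell_{j+1}(Z_j)$ and $\ell_n(Z_n)=0$. Put $\varphi_j=\ell_j(Z_j)$ and $\varphi_0=\ell_1(Z_0)$. For $j\le n$, the decrease $\varphi_{j-1}-\varphi_j=h_j(\|g_j\|^2-w_jz_j)$ lies in $[0,2h_j]$, and equals $h_j$ in phase $0$. Also $\varphi_{n+1}=h(\eta w_{n+1}-\|g_{n+1}\|^2)$. Thus all $\varphi_j\ge0$, and

$$S/2\le\varphi_0\le2S,\qquad \varphi_{n+1}\ge\eta\Gamma h/2. \tag{3.1}$$

We claim that $\psi=\max\{0,\ell_1,\dots,\ell_{n+1}\}$ satisfies $\psi(Z_k)=\varphi_k$ for all $k$. This implies $s_j\in\partial\psi(Z_j)$. Set

$$D(i,j)=\langle g_i-g_j,g_j\rangle+(w_j-w_i)z_j.$$

Then

$$\varphi_k-\ell_i(Z_k)=\begin{cases}\ \ \sum_{i<j\le k}h_jD(i,j),&k\ge i,\\[2pt]-\sum_{k<j\le i}h_jD(i,j),&k<i.\end{cases} \tag{3.2}$$

Since $\Gamma Y/T\le3/\Lambda$, the second term of $D(i,j)$ is $O(1/\Lambda)$ for $j\le n$. If $i$ and $j$ both lie in phase $m$, then

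$$D(i,j)=(\rho_j-\rho_i)\big(\eta(1-\eta\rho_j)\|e_m\|^2-\Gamma Y/T\big),$$

which has the sign of $j-i$.

Consider the other pairs with $j<i$. If $j$ precedes phase $m$, then $D(i,j)\le0$ because $\|g_i\|\le\|g_j\|$. If $j$ lies in phase $m$ and $i=n+1$, then $D(i,j)\le-\eta+O(1/\Lambda)<0$. So the second line of (3.2) is nonnegative.

Now let $i<j\le n$. If the two steps lie in the same phase, then $D(i,j)\ge0$. If $j$ lies in the phase after that of $i$, then

$$D(i,j)\ge0.81(1-\eta)(\cos\vartheta-1+2\eta^2)-O(1/\Lambda)\ge\eta^2/2.$$

In later phases $D(i,j)\ge-2$. By Step 1, their total contribution is outweighed by the phase after that of $i$. Finally, $D(i,n+1)\ge-1+\eta(\Gamma-\eta)>0$ if $i$ precedes phase $m$, and $D(i,n+1)\ge\eta-2\eta^2>0$ if $i$ lies in phase $m$. So the first line of (3.2) is nonnegative too, and the claim is proved.

STEP 3. Two regions where $\psi$ vanishes.

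Write $Z_n=(\bar a,\bar a',-Y)$, so that $\bar a\ge\eta S$ and $0\le\bar a'\le K$. The last step lowers $a$ by at most $\delta h\le S/\Lambda$. Hence $Z_{n+1}=(\hat a,J,\hat y)$ satisfies

$$\eta S/2\le\hat a\le\bar a,\qquad (1-6\eta)h\le J\le h,\qquad 0<\hat y=\eta h-Y\le J. \tag{3.3}$$

Since $\ell_j(Z_n)\le0$,

$$\ell_j(a,a',0)\le g_{j,1}(a-\bar a)+g_{j,2}(a'-\bar a')+w_jY.$$

Here $g_{j,1}\ge\delta/2$, $-1\le g_{j,2}\le0$ and $0\le w_jY\le K$. Moreover $g_{j,2}\le-\frac12$ whenever $w_j\ne0$. Both $S$ and $h$ exceed every fixed power of $\Lambda$, so

$$\psi(a,0,0)=0\quad\text{if } a\le\eta S/2, \tag{3.4}$$

$$\psi(\hat a,a',0)=0\quad\text{if } a'\ge\eta h/4. \tag{3.5}$$

STEP 4. Joining the blocks.

Use coordinates $a_0,\dots,a_{r+1},y_1,\dots,y_{r+1}$, and let $f_0=\frac12\sum_i\mu_iy_i^2$. *Stage* $i$ consists of block $i$ and the selected step after it. During this stage, let $(a_i,a_{i+1},y_{i+1})$ follow the path of Step 2 multiplied by a factor $\gamma_i>0$. Let $\psi_i=\gamma_i^2\psi(\cdot/\gamma_i)$ be the corresponding function of these three coordinates.

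Take $\gamma_0=1/((1+\eta)S_0)$, so that the initial point is a unit vector. Choose $\gamma_i$ so that $a_i$ starts stage $i$ where it ended stage $i-1$. By (3.3),

$$\gamma_i/\gamma_{i-1}\ge(1-7\eta)\lambda_{j_i}/S_i. \tag{3.6}$$

To describe the junction, rescale so that $\gamma_{i-1}=1$, and let $h,J,\hat y,\varphi_{n+1}$ refer to stage $i-1$. Then

$$\gamma_i=\frac{J}{(1+\eta)S_i}\le\Lambda^3,\qquad \gamma_i\eta S_i/2\ge\eta h/4\ge K. \tag{3.7}$$

Let $F$ be the value of $\psi_i$ at the start of stage $i$. By (3.1), $\gamma_i^2S_i/2\le F\le2\Lambda^3h$. Define $G_i$ by $F+G_i\hat y=\varphi_{n+1}$. Then $G_i\ge\Gamma/4\ge4\gamma_i$.

During the opening of block $i$, let a step of size $\lambda$ change $y_i$ by

$$y_i\mapsto\big((1-\lambda\mu_i)y_i-\lambda G_i\big)_+.$$

As $\lambda\mu_i\le1$ there, this is (2.1) for the function $G_i(y_i)_+$. It brings $y_i$ to zero within the opening. Indeed, if $\mu_i<1$, some step has $\lambda\mu_i=1$. If $\mu_i=1$, then $y_i+G_i$ is multiplied by $1-\lambda$ as long as $y_i$ stays positive, and $e^{-\Lambda}(\hat y+G_i)<G_i$. Afterwards $y_i$ stays zero. All remaining coordinates are constant during stage $i$.

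Define

$$\chi_0=\psi_0,\qquad \chi_i=\psi_i+G_i(y_i)_+,\qquad \phi=\max_{0\le i\le r}\chi_i.$$

By (3.4), $\phi(0)=0$. Stage $i$ satisfies (2.1) with subgradients of $\chi_i$. It remains to show that $\phi=\chi_i$ at the points produced in that stage.

By (3.4) and (3.7), the functions $\chi_l$ with $l>i$ vanish at these points. The one exception is the last point, where $\chi_{i+1}=\chi_i$ by the choice of $G_{i+1}$. By (3.3), (3.5) and (3.7), the functions $\chi_l$ with $l<i$ also vanish, except for $\chi_{i-1}$ while $y_i>0$.

So suppose that $y_i=\rho\hat y>0$ after steps of total mass $t>0$ in block $i$. Then $a_i=J-\gamma_it$, and

$$1-\rho\ge G_it/\hat y\ge4\gamma_it/J\ge2t/S_i.$$

Therefore $(a_i,y_i)=\rho(J,\hat y)+(1-\rho)(a',0)$ with $a'\ge3J/4$. Convexity and (3.5) give

$$\chi_{i-1}\le\rho\varphi_{n+1}=\rho F+G_iy_i\le F-\gamma_i^2t+G_iy_i=\chi_i.$$

Thus the whole sequence satisfies (2.1).

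STEP 5. The value at time $N$.

At time $N$, a mass of at most $S_r/4$ of the last block has been used. By (3.1), $\phi(X_N)\ge\gamma_r^2S_r/4$. Apply (3.6) and Lemma 2.2, with $\gamma_0\ge1/(2N^5)$ and $S_r\le5N^5$. □

**Theorem 3.5.** *For every $\varepsilon>0$ and all sufficiently large $N$, every schedule of $N$ positive steps satisfies $E(\lambda)\ge N^{-p-\varepsilon}$. Consequently, the least worst-case error of (1.2) over the problems (1.1), among schedules fixed in advance, is $N^{-p+o(1)}$.*

*Proof.* The upper bound is Lemma 2.1. For the lower bound, it suffices to prove $E(\lambda)\ge cN^{-p-4\varepsilon}$ for $0<\varepsilon<\frac12$ and large $N$.

We may assume $E(\lambda)\le1$. Unconstrained problems in one dimension then show that $\mu\prod_n(1-\lambda_n\mu)^2\le2$ for $0\le\mu\le1$. The second derivative of this polynomial at $0$ is $-4\sum\lambda_n$. Markov's inequality $\|P'\|_\infty\le2(\deg P)^2\|P\|_\infty$ on $[0,1]$, applied twice, gives $\sum\lambda_n\le2(2N+1)^4\le N^5$.

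STEP 1. Choosing a scale.

Let $\lambda_{(1)}\ge\dots\ge\lambda_{(N)}$ be the steps in decreasing order. Put $q=p+\varepsilon$ and $q'=10/\varepsilon$, and let $j=k$ maximize

$$j^q\min\{1,jN^{-\varepsilon}\}^{q'}\lambda_{(j)}.$$

If the maximum is at most $N^{q+\varepsilon}$, the steps of rank above $N^\varepsilon$ have mass at most $5N^{q+\varepsilon}$. Lemma 3.3(a) then gives the required bound.

Suppose that the maximum is larger. We shall contradict $E(\lambda)\le1$. Put $H=\lambda_{(k)}$. Then $N^\varepsilon\le H\le N^5$, $k\ge N^{\varepsilon/2}$, and

$$\lambda_{(j)}\le H(k/j)^q\quad(j\ge k),\qquad \lambda_{(j)}\le H(k/j)^{q+q'}\quad(j\le k). \tag{3.8}$$

Fix an integer $B$ with $B^\varepsilon\ge300$. Call a step *marked* if it exceeds $HB^{-q}$. By (3.8), at most $Bk$ steps are marked, and the others have mass at most $5kHB^{1-q}$. A *gap* consists of the steps between two consecutive marked steps, which are its *ends*. By Hölder's inequality, the masses $a$ of the gaps satisfy

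$$\sum a^{1/p}\le k(5HB^{-\varepsilon})^{1/p}. \tag{3.9}$$

STEP 2. Few gaps are irregular.

Put $L=\lceil\log^2N\rceil$ and $\nu=\lceil k/L^2\rceil$. By (3.8), the steps of rank above $\nu$ have size at most $HL^{O(1)}$ and total mass at most $\nu HL^{O(1)}$. Implied constants depend only on $\varepsilon$.

Call a gap *irregular* if $\lambda_l>\Lambda(1+S(l,j))$ for one of its ends $j$ and some $l$ that lies in the gap or is its other end. We claim that fewer than $2\nu$ gaps are irregular.

Otherwise choose $\nu$ irregular gaps without common ends, and one such pair $(j,l)$ for each. Select these pairs and the $\nu$ largest steps. The selection consists of $u$ units, each a pair or a single step, with $\nu\le u\le2\nu$. In Lemma 3.3(b), a pair together with the block inside it contributes at least $\Lambda HB^{-q}/256$ to $V$. A single step contributes at least $H/16$. Over the other $u+1$ blocks, the arithmetic mean of $1+S_i$ is at most $HL^{O(1)}$. Hence

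$$V\ge\frac{(\Lambda/L^{O(1)})^{\nu}}{HL^{O(1)}}\longrightarrow\infty,$$

which contradicts $E(\lambda)\le1$. This proves the claim.

A regular gap has mass at least $HB^{-q}/\Lambda-1\ge H/\Lambda^2$, as one sees by taking $l$ to be its other end.

STEP 3. A regular stretch amplifies the error.

List the $k$ largest steps in order of time. Call the stretch between two consecutive ones a *window*. Group the windows, with their ends, into at least $k/(2L)$ consecutive groups of $L$ windows.

Discard the first and last groups, and every group containing one of the $\nu$ largest steps or an end of an irregular gap. This removes $O(k/L^2)$ groups. At most $k/(8L)$ groups contain more than $8BL$ gaps. By (3.9), at most $k/(8L)$ groups violate

$$\sum_{\text{gaps in the group}}a^{1/p}\le8L(5HB^{-\varepsilon})^{1/p}. \tag{3.10}$$

So some remaining group has at most $8BL$ gaps and satisfies (3.10).

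Select the $L+1$ ends of its windows. Inside each window, select marked steps by Lemma 2.4, with the gap masses as the letters $a_i$. In all, $r\le9BL$ steps are selected. By (3.10) and the inequality of the means,

$$\frac{\lambda_{j_1}\cdots\lambda_{j_r}}{S_1\cdots S_{r-1}}\ge\frac{H^{L+1}}{(8^p\cdot5HB^{-\varepsilon})^L}\ge4^L.$$

Each selected step is marked, has rank above $\nu$, and lies between two regular gaps. Thus (i)–(iii) of Lemma 3.4 hold. Take $m\ge20$, depending only on $B$, with $(1-7/m)^{9B}\ge\frac12$. That lemma gives $E(\lambda)\ge4^L/(80N^{15})>1$, the desired contradiction. □

*Remark* 3.6. The exact exponent is not determined here for adaptive rules, nor for consistent problems alone. In both cases it lies in $[p,\tau]$, by Lemma 2.1 and Theorem 3.2. The theorems do not address randomized rules, negative steps or the anchored iterations of [13].

## 4. Applications

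### 4.1. Chebyshev step sizes

Without constraints, the steps $1/\sin^2(j\pi/(2N+1))$, $1\le j\le N$, give error at most $1/(2(2N+1)^2)$ in any order. Under constraints, no order is safe.

**Corollary 4.1.** *There is $c>0$ such that, for large $N$ and every ordering of these steps, (1.2) has error at least $e^{cN}$ on some consistent problem.*

*Proof.* Use one copy of the construction in Theorem 3.2, with all $\mu_i=\mu$. The final depth is at least $\prod_n(1-\mu)\Phi(\lambda_n\mu)$, whatever the order. The logarithm of this product, divided by $N$, tends to

$$\log(1-\mu)+\frac2\pi\int_0^{\pi/2}\log\Phi(\mu/\sin^2\theta)\,d\theta.$$

Substitute $\theta=\sqrt\mu\,x$. By dominated convergence, this quantity divided by $\sqrt\mu$ tends to $\frac2\pi\int_0^\infty\log\Phi(x^{-2})\,dx$ as $\mu\to0$. The limit is positive by (2.2), since $2>\tau$. Fixing a small $\mu$ completes the proof. □

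### 4.2. Convex minimization

The argument for adaptive rules also works without constraints if the objective need not be quadratic.

**Corollary 4.2.** *Consider $x_n=x_{n-1}-\lambda_n\nabla f(x_{n-1})$, where $\lambda_n>0$ is computed deterministically from the earlier iterates and the values and gradients there. For each $N$ there are $x_0\ne0$ and a convex $f$ with $1$-Lipschitz gradient, on a Euclidean space of dimension $O(N^2)$, such that $\min f=f(0)=0$ and*

$$f(x_N)\ge\tfrac18e^{-16}N^{-\tau}\|x_0\|^2.$$

*Proof.* In copy $j$ of Theorem 3.2, omit $v$ and replace each constraint $W_i$ by the summand $\frac14\beta_j(d_i)_+^2$. The gradient of the sum is $1$-Lipschitz because $\beta_j\le\frac12$. A new summand vanishes, with its gradient, at all earlier iterates. A step of size $h$ gives $d_i'\ge(1-h\beta_j)d_i$ if no summand is added, and $d_{i+1}'=h\beta_jd_i/2$ otherwise. The proof of Theorem 3.2 now applies, with $\|x_0\|^2=N+1$. □

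### 4.3. Split feasibility problem

Given a nonempty closed convex set $Q$, this problem asks for $x\in C$ with $Ax\in Q$. The CQ algorithm

$$x_n=P_C[x_{n-1}-\lambda_nA^*(I-P_Q)Ax_{n-1}]$$

is gradient projection for $f(x)=\frac12\|(I-P_Q)Ax\|^2$.

**Corollary 4.3.** *Consider the problems with $\|A\|\le1$ for which $f$ attains its minimum on $C$. With positive steps fixed in advance, the least worst-case error of the CQ algorithm is $N^{-p+o(1)}$. With any adaptive rule, which may also depend on $Q$, its error is at least $e^{-16}N^{-\tau}/12$ on some solvable problem.*

*Proof.* The function $f$ is convex with $1$-Lipschitz gradient, so Lemma 2.1 gives the upper bound. Theorems 3.5 and 3.2, with $Q=\{b\}$, give the lower bounds. □
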